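# The price of a well-conditioned eigenbasis for state-space Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Exponentially Generated (LEG) kernels approximate every continuous integrable stationary kernel on one dimension, and they support linear-time inference. The inference algorithm diagonalizes the generator of the latent process, so its accuracy depends on the condition number $\kappa$ of the eigenvectors. Already for the Matérn-3/2 kernel, $\kappa$ is infinite. We ask how much extra rank is needed to keep $\kappa$ under control. Among models of rank $\tilde Q$ and condition number at most $\kappa$, the worst-case error in approximating a scalar LEG kernel of rank $Q$ turns out to be $\kappa^{-\Theta(\tilde Q/Q)}$, once $\kappa$ and $\tilde Q/Q$ exceed absolute constants. In particular, multiplying the rank by $O(\log(1/\varepsilon))$ achieves accuracy $\varepsilon$ with a condition number independent of the accuracy, the rank, and the time scales of the kernel. The upper bound holds for relative error at every frequency and extends to vector-valued observations. The lower bound holds even for uniform error in the kernel.

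## 1 Introduction

State-space models bring the cost of Gaussian Process inference on one dimension down to linear time. Loper, Blei, Cunningham and Paninski (2021) proved that one such family, the LEG kernels $B\exp(-\tau G/2)B^\top$, can approximate any continuous integrable stationary kernel. With irregularly spaced observations, the matrix exponential and its gradient are needed at a new lag for every observation. Their algorithm obtains all of these from a single eigendecomposition of $G$, and rounding errors in that calculation are amplified by the condition number $\kappa$ of the eigenvectors (Moler and Van Loan, 2003).

The theorem and the algorithm are in some tension. The theorem builds its smooth approximations from Matérn kernels, whose generators have no eigenbasis. One could insist on an orthonormal eigenbasis, but we will see that the error then decays only polynomially in the rank. What happens between these extremes?

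Three lines of work bear on this question. The first perturbs the generator. Settling a conjecture of Davies (2007), Banks et al. (2021) showed that every $Q\times Q$ matrix of norm one is within $\delta$ of a matrix with $\kappa\le 4Q^{3/2}(1+1/\delta)$. Yu et al. (2024) apply this idea to sequence models, and Foreman-Mackey et al. (2017) treat the Matérn-3/2 kernel by splitting its double eigenvalue. In this approach $\kappa$ grows with the accuracy. The bound also grows with the ratio of the fastest to the slowest time scale, since $\delta$ must be small compared with the slowest decay rate.

The second line replaces a multiple pole by a ring of simple poles, through the trapezoidal rule (Lyness and Moler, 1967; Trefethen and Weideman, 2014). This converges geometrically, but its constants depend on the configuration of the poles, and the resulting sum need not be a covariance kernel.

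The third line comes from function theory, where well-conditioned families of exponentials correspond to interpolating Blaschke products (Carleson, 1958; Shapiro and Shields, 1961). Jones (1981) approximated unimodular functions by ratios of such products, and Garnett and Nicolau (1996) showed that they generate $H^\infty$. These are the closest precedents for our construction. Our problem additionally requires a linear bound on the degree, and good conditioning along an entire level curve.

Here we determine the trade-off, for the first time as far as we know. Let $\mathcal E$ be the worst-case error in approximating a unit-variance scalar LEG kernel of rank $Q\ge4$ by one of rank $\tilde Q$ and condition number at most $\kappa$. There is an absolute constant $C$ such that
$$
\kappa^{-C\tilde Q/Q}\ \le\ \mathcal E\ \le\ \kappa^{-\tilde Q/(CQ)}\qquad\text{whenever }\kappa\ge C\text{ and }\tilde Q\ge CQ .
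$$

The paper thus makes three contributions. It gives an averaging identity that moves the poles of a kernel while preserving positivity. It shows that the new poles can always be well conditioned, with no dependence on the kernel or its rank. Finally, it proves that the resulting exponent is optimal up to a constant. After some definitions, we take these up in order. Classical facts are collected in Appendix A.

## 2 The condition number of a LEG kernel

A LEG kernel of rank $Q$ and dimension $D$ has the form
$$
\Sigma(\tau)=Be^{-\tau A}B^\top\quad(\tau\ge0),\qquad 2A=G=NN^\top+R-R^\top,
$$
with $B\in\mathbb R^{D\times Q}$ and $\Sigma(-\tau)=\Sigma(\tau)^\top$. Every real $A$ with $A+A^\top\succeq0$ arises in this way. We omit the observation noise, which our constructions leave unchanged. The letter $C$ denotes absolute constants whose values may change from line to line.

**Definition 1.** We call $\Sigma$ a **$(Q,\kappa)$-kernel** if it has a LEG representation of rank at most $Q$ in which $V^{-1}AV$ is diagonal for some complex $V$ with $\|V\|\,\|V^{-1}\|\le\kappa$.

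This number has a statistical meaning. The latent state $\mathbf z$ of a LEG model has identity covariance, so $\kappa^2$ bounds the condition number of the covariance of the modes $V^{-1}\mathbf z$.

**Definition 2.** We say that $\tilde\Sigma$ approximates $\Sigma$ with **relative error $\varepsilon$** if its spectral measure is that of $\Sigma$ multiplied by a scalar function with values in $[1-\varepsilon,1+\varepsilon]$.

**Lemma 1** (Elementary properties).

1. Relative error $\varepsilon$ implies $\sup_\tau\|\tilde\Sigma(\tau)-\Sigma(\tau)\|\le\varepsilon\|\Sigma(0)\|$. It also implies $(1-\varepsilon)K\preceq\tilde K\preceq(1+\varepsilon)K$ for the covariance matrices at any finite set of times.
2. The sum of a $(Q_1,\kappa)$-kernel and a $(Q_2,\kappa)$-kernel is a $(Q_1+Q_2,\kappa)$-kernel.
3. Let $A\in\mathbb C^{Q\times Q}$ have $A+A^*\succeq0$ and an eigenbasis of condition number $\kappa$. For any complex $B$, the real part of $Be^{-\tau A}B^*$ is a $(2Q,\kappa)$-kernel.
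4. A scalar $(Q,\kappa)$-kernel equals $\sum_{l\le Q}a_le^{-\lambda_l\tau}$ for $\tau\ge0$, where $\Re\lambda_l\ge0$ and $\sum|a_l|\le\kappa\,\Sigma(0)$. If $\kappa=1$, then every $a_l\ge0$.

*Proof.*

1. Integrate against the spectral measure, using Cauchy–Schwarz for the first claim.
2. Take a direct sum, after scaling both eigenvector matrices to have norm one.
3. Regard $\mathbb C^Q$ as $\mathbb R^{2Q}$. The resulting real matrix is unitarily equivalent to $A\oplus\bar A$.
4. We have $a_l=(BV)_l(V^{-1}B^\top)_l$. Apply Cauchy–Schwarz, and take $V$ unitary when $\kappa=1$. ∎

The case $\kappa=1$ includes the spectral mixtures based on the exponential kernel. It is inefficient even for a target of rank two.

**Proposition 1.** Every $(\tilde Q,1)$-kernel is at uniform distance at least $(200\tilde Q)^{-2}$ from the Matérn kernel $(1+|\tau|)e^{-|\tau|}$.

*Proof.* Let $\tilde\Sigma=\sum a_le^{-\lambda_l\tau}$ have error at most $\varepsilon$, where $0<\varepsilon\le1/24$, and put $s=24\sqrt\varepsilon$. Then
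$$
\sum_l a_l\big(1-e^{-\sqrt\varepsilon\,\Re\lambda_l}\big)\le\tilde\Sigma(0)-\tilde\Sigma(\sqrt\varepsilon)\le3\varepsilon .
$$
So the modes with $\Re\lambda_l\ge s$ have total weight at most $1/4$, and some mode $\lambda$ with $\Re\lambda<s$ has weight at least $1/(2\tilde Q)$. Every mode contributes a nonnegative amount to the middle term of
$$
\frac1{4\tilde Q}\le s\,\Re\int_0^\infty e^{-(s-i\Im\lambda)\tau}\tilde\Sigma(\tau)\,d\tau\le2s+\varepsilon\le49\sqrt\varepsilon ,
$$
which gives the first inequality. The second follows by comparison with the target. ∎

## 3 Connections between LEG kernels and Blaschke products

Let $\mathbb H$ be the upper half-plane, whose boundary is the frequency axis. Distances in $\mathbb H$ refer to the hyperbolic metric $|dz|/\Im z$. Write
$$
\varphi_a(z)=\frac{z-a}{z-\bar a},\qquad h(z,a)=1-|\varphi_a(z)|^2,\qquad \Gamma(z,a)=-\log|\varphi_a(z)|,\qquad \mathcal Df=2\,\Im z\,f' .
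$$
A *Blaschke product* is a finite product of factors $\varphi_a$, up to a unimodular constant. The Schwarz–Pick lemma gives $|\mathcal Df|\le1-|f|^2$ for these functions. For a finite set $Z\subset\mathbb H$, let $\kappa(Z)$ be the condition number of the basis $\{e^{izs}\}_{z\in Z}$ of its span in $L^2(0,\infty)$, after each vector is normalized.

**Lemma 2** (Realization). Let $g$ be a rational $D\times D$ function that is nonnegative definite and integrable on $\mathbb R$. Suppose its poles are simple and lie in $Z\cup\bar Z$. Then $\Re\int e^{i\omega\tau}g(\omega)\,d\omega$ is a $(2D|Z|,\kappa(Z))$-kernel.

*Proof.* The matrix polynomial $g\prod_{z\in Z}|\omega-z|^2$ is nonnegative and has degree at most $2|Z|-2$. By (A5), $g=\psi^*\psi$ on $\mathbb R$, where $\psi=H/\prod(\omega-z)$ and $\deg H<|Z|$. Thus $\psi$ is the unitary Fourier transform of a matrix function $\phi$ on $(0,\infty)$, whose columns lie in $\operatorname{span}\{e^{izs}\}\otimes\mathbb C^D$.

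On this space let $A=-d/ds$, so that $\Re\langle Af,f\rangle=|f(0)|^2/2\ge0$. Its eigenvectors are the exponentials. With $B^*v=\phi v$, Plancherel's theorem gives
$$
Be^{-\tau A}B^*=\int_0^\infty\phi(s)^*\phi(s+\tau)\,ds=\int e^{i\omega\tau}g(\omega)\,d\omega .
$$
Now apply Lemma 1.3. ∎

Fix a LEG kernel $\Sigma$ of rank $Q$. If $Av=i\omega v$ with $\omega$ real, then $N^\top v=0$ and $A^\top v=-i\omega v$. These undamped modes therefore split off as an orthogonal, antisymmetric block, which has $\kappa=1$. Let $\lambda_1,\dots,\lambda_n$ be the remaining eigenvalues, with multiplicity, and set
$$
b=\prod_{l=1}^n\varphi_{i\lambda_l}.
$$

The next lemma replaces these eigenvalues by others. For $U=b$ it is a discrete form of Aleksandrov's averaging identity, applied to the Frostman shifts of $b$ (see Cima et al., 2006, and Crofoot, 1994).

**Lemma 3** (Moving the poles). Let $p,q$ be Blaschke products with no common zero, and let $b$ divide $p$. Put $U=p/q$ and fix $0<t<1$. For $|\zeta|=1$, let $Z_\zeta$ be the set of points of $\mathbb H$ where $U\in\{t\zeta,\zeta/t\}$. Suppose these solutions are always simple and $\kappa(Z_\zeta)\le\kappa$. Then for every $k\ge1$, some $(2Dk\deg U+Q-n,\ \kappa)$-kernel approximates $\Sigma$ with relative error $2t^k/(1-t^k)$.

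*Proof.* Let $g$ be the spectral density of the damped part of $\Sigma$. Its poles lie among the zeros of $b$ and their conjugates, counted with multiplicity. Define
$$
m_\zeta=\frac{(1-t^2)\,U}{(U-t\zeta)(1-t\bar\zeta U)} .
$$
This function vanishes at the zeros and poles of $U$, so it cancels every pole of $g$. Since $U(\bar z)=1/\overline{U(z)}$, its own poles are $Z_\zeta\cup\bar Z_\zeta$, and $|Z_\zeta|=\deg U$.

On the real line $|U|=1$, and $m_\zeta$ is the Poisson kernel $\sum_{j\in\mathbb Z}t^{|j|}(\bar\zeta U)^j>0$. Lemma 2 therefore applies to each $gm_\zeta/k$. Moreover,
$$
\frac1k\sum_{\zeta^k=1}m_\zeta=\sum_{j\in k\mathbb Z}t^{|j|}U^j,
$$
which is within $2t^k/(1-t^k)$ of one. Add the $k$ kernels and restore the undamped block. Taking real parts only averages the multiplier at $\omega$ and $-\omega$. ∎

The simplest choice of $U$ already gives an explicit construction.

**Proposition 2.** If $\kappa\ge8Q^2$, then for every $k\ge1$ some $(2DkQ,\kappa)$-kernel approximates $\Sigma$ with relative error $4(4Q^2/\kappa)^k$.

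*Proof.* Take $U=b$ and $t_0=4Q^2/\kappa$. The map $b$ from $\mathbb H$ to the unit disc has fewer than $Q$ critical values. Choose $t\in[t_0/2,t_0]$ at distance at least $t_0/(4Q)$ from their moduli. Schwarz's lemma, applied to a branch of $b^{-1}$, gives $|\mathcal Db|\ge t_0/(4Q)$ wherever $|b|=t$. The Blaschke product with zeros $Z_\zeta$ is $(b-t\zeta)/(1-t\bar\zeta b)$, so (A4) yields $\kappa(Z_\zeta)\le4Q^2/t_0$. ∎

## 4 Generality of well-conditioned LEG kernels

Removing $Q$ from Proposition 2 requires dealing with two obstacles. The function $|b|$ may stay close to the chosen level over very large regions. Its critical values may also crowd every available level.

We handle the first obstacle with a version of the contour construction of Carleson (1962; see Garnett, 2007, Chapter VIII), to which we add a bound on the size of the contour. For a finite multiset $Z$, write $[Z]=\sup_z\sum_{a\in Z}h(z,a)$ for its Carleson norm.

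**Lemma 4** (A short contour). Let $b$ have degree $n$, let $u=\sum_{b(a)=0}h(\cdot,a)$, and let $L\ge1$. There are a finite set $W\subset\mathbb H$ and a smooth, compactly supported $\chi:\mathbb H\to[0,1]$ with the following properties.

1. We have $u\le CL$ on $W$ and wherever $\chi<1$.
2. We have $(\Im z)^2|\Delta\chi|\le C$, and $\chi\in\{0,1\}$ at distance more than $2$ from $W$.
3. We have $|W|\le Cn/L$ and $[W]\le C$.

*Proof.* For a dyadic interval $I$, let $\operatorname{Box}(I)=I\times(0,|I|]$, and let $z_I$ be the center of its upper half. Let $K_0>1$ be a constant to be chosen. Working down from large intervals, color $I$ black if $u(z_I)\ge K_0L$, or if its parent is black and $u(z_I)\ge L$. Color all other intervals white.

Take a smooth partition of unity $\{\chi_I\}$, with $\chi_I$ supported within distance $2$ of $z_I$ and $(\Im z)^2|\Delta\chi_I|\le C$. Let $\chi$ be the sum over black intervals. Let $W$ be the set of white centers within distance $4$ of a black center. The first two properties follow from the construction and (A1). The third has two parts.

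*Counting.* The function $u$ is superharmonic, vanishes on the boundary, and has $\int(-\Delta u)=4\pi n$. For $v=\min(u,L)$, Hardy's inequality gives
$$
\int\frac{v^2}{(\Im z)^2}\le4\int|\nabla v|^2=4\int v\,(-\Delta u)\le16\pi nL .
$$
Each black interval contributes at least $L^2/C$ to the left side. Hence there are at most $Cn/L$ of them, and $|W|\le Cn/L$.

*Packing.* Call an interval a switch if its color differs from its parent's. Let $I$ be a white switch, so that $u(z_I)<L$. Its maximal black subintervals $I'$ are disjoint and satisfy $u(z_{I'})\ge K_0L$.

By (A1) and (A2), the function $F=\sum_{I'}\min(\Gamma(\cdot,z_{I'}),1)$ is bounded by $C$. It vanishes on the boundary and is harmonic outside the discs $\{\Gamma(\cdot,z_{I'})\ge1\}$. On those discs $u\ge K_0L/e$. The minimum principle gives $u\ge K_0LF/C$ everywhere. Evaluating at $z_I$ shows that $\sum|I'|\le C|I|/K_0$, and we choose $K_0$ to make this at most $|I|/2$.

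It follows that the switches inside any dyadic $I$ have total length at most $4|I|$. Let $E$ be the union of the boundaries, in $\mathbb H$, of the boxes of all switches. Then $E$ has Euclidean length at most $C|I|$ inside $\operatorname{Box}(I)$.

If two intervals have different colors, some switch contains exactly one of them. So each $w\in W$ is within distance $4$ of $E$, and the disc of radius $5$ about $w$ contains a part of $E$ of Euclidean length at least $\Im w/C$. These discs have bounded overlap, and (A2) gives $[W]\le C$. ∎

For the second obstacle we adapt the transversality method of Donaldson (1996), which combines a local Sard estimate with finitely many rounds of decreasing perturbations.

**Lemma 5** (Near-critical values). Let $p,q$ be Blaschke products, let $U=p/q$, and let $\Omega\subset\mathbb H$ have diameter at most $C$. For $\eta$ below an absolute constant, the values of $\log|U|$ at the points of $\Omega$ where
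$$
|\mathcal DU/U|\le\eta\le\min(|p|,|q|)
$$
are covered by $C\log(1/\eta)$ intervals of length $C\eta$.

*Proof.* Map $\mathbb H$ to the unit disc so that $\Omega$ lies in a fixed compact subdisc. Replace $p$ and $q$ by Taylor polynomials of degree $d\le C\log(1/\eta)$, accurate there to $\eta^4$ together with their derivatives. Let $V$ be their ratio, which we may assume is nonconstant. At the points in question, $\big|\log|V/U|\big|\le\eta$ and $|V'/V|\le C\eta$.

Consider the at most $2d$ numbers $\log|v|$, where $v$ is a critical value of $V$ or equals $V(\infty)$. Suppose that at one of our points $\xi$, the value $\log|V(\xi)|$ is farther than $C'\eta$ from all of them. Then $\log V$ has a finite univalent inverse on the disc of radius $C'\eta$ about $\log V(\xi)$. For a large absolute $C'$, Koebe's quarter theorem shows that the image of this inverse contains the whole unit disc. In that case one interval suffices. If there is no such point, $2d$ intervals suffice. ∎

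We can now construct the function $U$ needed in Lemma 3.

**Theorem 1.** Let $b$ be a Blaschke product of degree $n$, and let $L$ exceed an absolute constant. There are Blaschke products $p,q$ of degree at most $Cn$, with $b$ dividing $p$, and a number $t\in[e^{-CL},e^{-L}]$, such that:

1. $\max(|p|,|q|)\ge e^{-CL}$ throughout $\mathbb H$;
2. $U=p/q$ satisfies $|\mathcal DU/U|\ge e^{-CL}$ wherever $|U|\in\{t,1/t\}$.

*Proof.* Take $\chi$ and $W$ from Lemma 4. The lower threshold for $L$ is fixed after all other constants. There are three steps.

**1. Installing controls.** Let $\Theta_0$ be the factor of $b$ whose zeros lie within distance $1$ of $\{\chi<1\}$. At these zeros $u\le CL$, so their Carleson norm is at most $CL$ by (A2). By (A3) there is $\gamma=e^{-K_1L}$, with $K_1\ge1$ absolute, such that the components of $\{|\Theta_0|<\gamma\}$ have diameter at most $C$.

Put $\rho=\gamma^{13}$, and let $m$ be the least integer with $\tanh(3/2)^m\le\rho^3$. Then $m\le CL$, and $\gamma^{1/m}$ is at most an absolute constant less than one.

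Split $W$ into classes $W_1,\dots,W_J$ so as to minimize the sum of $h(w,w')$ over pairs in the same class. For each $w$, the sum over the other members of its class is then at most $[W]/J$. Set
$$
\Theta_i=\prod_{w\in W_i}\varphi_w^m\qquad(1\le i\le J).
$$
Choose a large absolute radius, and then a large absolute $J$. By (A1), $|\Theta_i|\ge\gamma$ on the circle of that radius about each $w\in W_i$. Every component of $\{|\Theta_i|<\gamma\}$ contains a zero, so these components also have diameter at most $C$.

For $0\le i\le J$, factor $\Theta_i=\prod_\Omega\theta_\Omega$, where $\theta_\Omega$ carries the zeros in the component $\Omega$. The minimum principle gives $|\Theta_i/\theta_\Omega|\ge\gamma$ on $\Omega$. Thus, for each $i$ and every $z$,
$$
\prod_{\Omega\not\ni z}|\theta_\Omega(z)|\ge\gamma. \tag{1}
$$
To each component attach three *controls* and four *cores*:
$$
\beta_{\Omega,j}=\frac{\theta_\Omega-a_{\Omega,j}}{1-a_{\Omega,j}\theta_\Omega}\quad(j=1,2,3),\qquad
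\mathcal K_{\Omega,j}=\{|\theta_\Omega-j\rho|\le\rho^3\}\quad(j=0,1,2,3).
$$
The real parameter $a_{\Omega,j}$ starts at $j\rho$ and will stay within $\rho/10$ of that value.

By (1), the cores and the zeros of the controls lie in $\Omega$. The controls therefore have total degree at most $3(n+m|W|)\le Cn$, and their zeros have Carleson norm at most $CL$. By the choice of $m$, the cores cover every point within distance $3$ of $W$.

Outside $\Omega$ we have $|\theta_\Omega|\ge\gamma\ge3a_{\Omega,j}$, which implies $|\beta_{\Omega,j}|\ge|\theta_\Omega|^2$. So for each $i$,
$$
\prod_{\Omega\not\ni z}\ \prod_{j}|\beta_{\Omega,j}(z)|\ge\gamma^6. \tag{2}
$$
Let $p_0$ be the product of $b$ and all the controls. Suppose that $\chi(z)<1$ and that $z$ lies in no core. The boundedly many factors whose component contains $z$ have modulus at least $\rho^3/2$. Also $|b/\Theta_0|\ge e^{-Cu(z)}$ by (A1). Combining these bounds with (1) and (2),
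$$
|p_0(z)|\ge e^{-K_2L}\qquad\text{for an absolute }K_2. \tag{3}
$$

**2. Confining the level sets.** We next multiply $p_0$ by a function of modulus roughly $e^{-M\chi}$, where $M=K_3L$. Let $\nu$ be the signed measure with density $-\Delta\chi/2\pi$, so that $\chi=\int\Gamma(\cdot,w)\,d\nu(w)$.

For a small $\sigma>0$, cut the support of $\nu$ into pieces $E_l$ of diameter at most $\sigma$, using at most $C\sigma^{-2}$ pieces near each point of $W$. Pick $x_l\in E_l$, and let $n_l$ be an integer nearest to $M\nu(E_l)$. Define
$$
p=p_0\prod_{n_l>0}\varphi_{x_l}^{n_l},\qquad
q=\prod_{n_l<0}\frac{\varphi_{x_l}^{|n_l|}-s_l^{|n_l|}}{1-s_l^{|n_l|}\varphi_{x_l}^{|n_l|}},
$$
with radii $s_l\in[\sigma,2\sigma]$ chosen below. Outside the cores we are at distance at least $1$ from the support of $\nu$. There, (A1) and $[W]\le C$ give
$$
\big|\log|U/p_0|+M\chi\big|\le C(\sigma M+\sigma^{-2}),
$$
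with $C$ independent of $\sigma$ and $M$. Fix $\sigma$, and then $K_3\ge10K_2$, to make this at most $M/10$. The added degree is at most $2M|\nu|(\mathbb H)\le CM|W|\le Cn$.

Put $t=e^{-M/2}$, and define the *margin*
$$
\mu(z)=\max\Big\{\,\Big|\,\big|\log|U(z)|\big|-M/2\,\Big|,\ \ |\mathcal DU(z)/U(z)|\,\Big\}.
$$
Consider a point outside the cores. If $\chi=1$ there, then $\log|U|\le-0.9M$. If $\chi=0$, then (3) gives $-0.2M\le\log|U|\le0.1M$. Hence $\mu\ge1$ outside the cores.

It remains to choose the radii. The zeros of $p$ satisfy $\sum_ah(x_l,a)\le CL$. By (A3) we can choose $s_l$ so that $|p|\ge\alpha_0=e^{-CL}$ on the circle $|\varphi_{x_l}|=s_l$. Within distance $\alpha_0$ of these circles, $|p|\ge\alpha_0/2$.

At any other point, each of the boundedly many factors of $q$ centered within distance $1$ has modulus at least
$$
\tfrac12\sigma^{|n_l|}\,\big||\varphi_{x_l}|-s_l\big|\ge e^{-CL}.
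$$
The product of the remaining factors is at least $e^{-CL}$ by (A1). We conclude that $\max(|p|,|q|)\ge2\alpha$ everywhere, for some $\alpha=e^{-CL}$.

**3. Avoiding the critical values.** We now adjust the controls until $\mu\ge e^{-CL}$ on the cores as well. A control $\beta$ with parameter $a$ satisfies
$$
\partial_a\log\beta=\frac{\beta-1/\beta}{1-a^2}.
$$
By Schwarz–Pick, both $\partial_a\log|\beta|$ and $\partial_a(\mathcal D\beta/\beta)$ have modulus at most $4(|\beta|^{-2}-1)$. Let $\Pi$ be a product of controls whose parameters move at speed at most one. Summing over its factors shows that
$$
\log|\Pi|\ \text{ and }\ \mathcal D\Pi/\Pi\ \text{ move at speed at most }4|\Pi|^{-2}. \tag{4}
$$
This has two consequences.

- The quantity $|p|^2$ moves at speed at most $8$. So $\max(|p|,|q|)\ge\alpha$ persists if no parameter moves by more than $\alpha^2/8$.
- Wherever $\mu\le1$ we then have $|p|\ge\alpha e^{-M}$. So $\min(\mu,1)$ moves at speed at most $e^{CL}$.

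We perform one round for each pair $(i,j)$ with $0\le i\le J$ and $0\le j\le3$. The round treats the cores $\mathcal K_{\Omega,j}$ of all components belonging to $\Theta_i$ at once. It uses a step size $\delta=e^{-KL}$, where $K$ depends only on the round.

For each such $\Omega$, select two parameters $a',a''$ whose index is not $j$. Given $x_\Omega\in[0,\delta]$, replace them by the roots of the monic quadratic
$$
(1+x_\Omega)(\xi-a')(\xi-a'')-x_\Omega(\xi-j\rho)^2 .
$$
The roots are real and move by at most $C\delta\rho$. On $\mathcal K_{\Omega,j}$ the round has three effects.

- The numerators of these two controls multiply $U$ by
$$
1+x_\Omega-x_\Omega\frac{(\theta_\Omega-j\rho)^2}{(\theta_\Omega-a')(\theta_\Omega-a'')} .
$$
The fraction and its $\mathcal D$-derivative are $O(\rho)$ on the core.
- Their denominators change $\log|U|$ and $\mathcal DU/U$ by $O(\delta\rho)$.
- By (2) and (4), all other components together change these quantities by $O(\delta\rho\gamma^{-12})=O(\delta\gamma)$.

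Thus, on this core, $\log|U|$ changes by $\log(1+x_\Omega)+O(\delta\gamma)$ and $\mathcal DU/U$ changes by $O(\delta\gamma)$. This holds whatever is chosen for the other components.

Apply Lemma 5 to the function $U$ as it stands before the round, with $\eta=\delta\sqrt\gamma$. For large $K$, we have $\min(|p|,|q|)\ge\eta$ wherever $\big|\log|U|\big|\le M$. The lemma covers the near-critical values of $\log|U|$ at these points of $\Omega$ by $CL$ intervals of length $C\eta$. For large $L$ their total length is much smaller than $\delta$. We can therefore choose $x_\Omega$ so that, after translation by $\log(1+x_\Omega)$, they stay at distance $\eta$ from $\pm M/2$. After the round,
$$
\mu\ge\eta-C\delta\gamma\ge\eta/2\qquad\text{on }\mathcal K_{\Omega,j}.
$$

In each round, take $K$ so large that the margins already secured are at worst halved, and that the total displacement of each parameter stays below $\min(\alpha^2/8,\rho/10)$. There are only $4(J+1)$ rounds, so every $K$ is absolute. At the end $\mu\ge e^{-CL}$ everywhere, which gives the second assertion of the theorem. ∎

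The main result now follows quickly.

**Theorem 2** (Flexibility of well-conditioned LEG kernels). There is an absolute constant $C$ with the following property. Let $\Sigma$ be a LEG kernel of rank $Q$ and dimension $D$, let $\kappa\ge C$, and let $\tilde Q\ge CDQ$. Then some $(\tilde Q,\kappa)$-kernel approximates $\Sigma$ with relative error $\kappa^{-\tilde Q/(CDQ)}$.

*Proof.* Take $p,q,t$ from Theorem 1. The function $\Phi=(p-t\zeta q)(q-t\bar\zeta p)$ is bounded by $4$ on $\mathbb H$, and its zero set is $Z_\zeta$. At each zero,
$$
|\mathcal D\Phi|=(1-t^2)\,|pq|\,|\mathcal DU/U|\ge e^{-CL}.
$$
In particular the zeros are simple. If $\beta$ is their Blaschke product, then $|\Phi/\beta|\le4$ by the maximum principle, so $|\mathcal D\beta|\ge e^{-CL}$ on $Z_\zeta$. By (A4), $\kappa(Z_\zeta)\le e^{C_1L}$ for an absolute $C_1$.

Choose $L=(\log\kappa)/C_1$. Lemma 3 gives rank at most $C_2DkQ$ and relative error at most $4e^{-Lk}$. Take $k=\lfloor\tilde Q/(C_2DQ)\rfloor$. ∎

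## 5 Model rank versus approximation error: a matching lower bound

The exponent in Theorem 2 cannot be improved for scalar kernels, even in the uniform norm. The hard examples are spectral mixtures based on the Matérn-3/2 kernel, of the kind produced by the generality proof of Loper et al. (2021). We use the interpolation device behind Turán's second main theorem (Turán, 1984) at each frequency, and combine the frequencies with a Riesz product.

**Theorem 3.** Let $\tilde Q\ge Q\ge4$ and $\kappa\ge2$. There is a scalar LEG kernel $\Sigma$ of rank at most $Q$, with $\Sigma(0)=1$, such that every $(\tilde Q,\kappa)$-kernel $\tilde\Sigma$ satisfies
$$
\sup_\tau|\tilde\Sigma(\tau)-\Sigma(\tau)|\ge\kappa^{-C\tilde Q/Q}.
$$

*Proof.* Let $n=\lfloor Q/4\rfloor$ and $\omega_j=3^jS$, where $S$ will be large. Take
$$
\Sigma(\tau)=(1+|\tau|)e^{-|\tau|}\,\frac1n\sum_{j=1}^n\cos\omega_j\tau .
$$
Each summand is a product of two kernels of rank two, so $\Sigma$ has rank at most $4n$ (Loper et al., 2021, Lemmas 1 and 2).

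Suppose that $\tilde\Sigma=\sum a_le^{-\lambda_l\tau}$ has uniform error $\varepsilon\le1$. Then $\sum|a_l|\le2\kappa$, and the $\lambda_l$ are closed under conjugation. Say that $j$ owns $\lambda_l$ if $|\lambda_l-i\omega_j|\le S$. At least $n/2$ indices own at most $2\tilde Q/n$ modes, and we call these indices good. Put $m=\lfloor2\tilde Q/n\rfloor+1$ and $r=1/(40\kappa)$.

**1. Testing one frequency.** Fix a good $j$, and write $\xi(\lambda)=(\lambda-1)/(\lambda+1)$. Take as nodes $0$ and the numbers $\xi(\lambda_l-i\omega_j)$ for the modes that $j$ owns. These are at most $m$ points of the closed unit disc. Let $Y$ be the monic polynomial with these roots.

Chebyshev's bound for monic polynomials, applied to the moduli of the nodes, gives $s\in[r/2,r]$ with $|Y|\ge(r/8)^m$ on $|\xi|=s$. The polynomial
$$
P(\xi)=\frac1{2\pi i}\oint_{|v|=s}\frac{Y(v)-Y(\xi)}{(v-\xi)\,Y(v)}\,dv
$$
has degree less than $m$ and coefficients bounded by $(C\kappa)^m$. It equals one at the nodes inside the circle and zero at those outside.

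Set $H_j(\lambda)=\xi(1-\xi)P(\xi)$, with $\xi=\xi(\lambda)$. Then
$$
H_j(1)=0,\qquad H_j'(1)=\tfrac12,\qquad |H_j(\lambda_l-i\omega_j)|\le2r\ \text{ whenever $j$ owns }\lambda_l. \tag{5}
$$
Moreover, $H_j$ is a polynomial in $1/(\lambda+1)$ with no constant term. It is therefore the Laplace transform of $Xe^{-\tau/2}v_j(\tau)$, where $X=(C\kappa)^m$ and $|v_j|\le1$. Here $v_j$ is $e^{-\tau/2}$ times a polynomial of degree at most $m$.

**2. Combining the frequencies.** Let $\sigma=r/X$, and for $\tau\ge0$ define
$$
T(\tau)=e^{-\tau/2}\Big[\prod_{j\text{ good}}\big(1+2\sigma\,\Re(v_j(\tau)e^{i\omega_j\tau})\big)-1\Big]
=\sum_{\epsilon\ne0}e^{i(\epsilon\cdot\omega)\tau}\,T_\epsilon(\tau).
$$
The vector $\epsilon$ has entries in $\{0,\pm1\}$, and $\|T_\epsilon\|_1\le2\sigma^{\|\epsilon\|_1}$. The frequencies $\epsilon\cdot\omega$ are distinct nonzero multiples of $3S$.

The functions $T_\epsilon$ lie in a bounded, finite-dimensional subset of $L^1$ that depends on neither $S$ nor $\tilde\Sigma$. Their Laplace transforms thus tend to zero uniformly at infinity in the closed right half-plane. As $S\to\infty$, we obtain three estimates, uniformly in $\tilde\Sigma$.

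- The product is nonnegative, so $\|T\|_1\le4+o(1)$.
- Only the terms with $\|\epsilon\|_1=1$ survive in $\int T\Sigma$. By (5), each good index contributes $-\sigma/(2nX)$. Hence $|\int T\Sigma|\ge\sigma/(4X)-o(1)$.
- Each $\lambda_l$ is within $S$ of at most one point $i\epsilon\cdot\omega$. The Laplace transform of that term at $\lambda_l$ is at most $2\sigma^2$ in modulus. This follows from (5) and conjugation if $\|\epsilon\|_1=1$, and from the norm bound otherwise. Hence $|\int T\tilde\Sigma|\le4\kappa\sigma^2+o(1)=\sigma/(10X)+o(1)$.

For large $S$ these give $\varepsilon\ge\sigma/(40X)\ge\kappa^{-Cm}$. Finally, $m\le C\tilde Q/Q$. ∎

## 6 Extensions

*General kernels.* Suppose a kernel with $\|\Sigma(0)\|=1$ is uniformly within $\varepsilon\le1/2$ of a LEG kernel of rank $Q$. By Theorem 2 and Lemma 1, it is within $2\varepsilon$ of a $(CDQ\log(1/\varepsilon),C)$-kernel. Every approximation rate for LEG kernels thus transfers to well-conditioned ones, at a logarithmic cost in rank for fixed $D$. For $D=1$ the approximation is a positive-definite sum of Celerité terms whose amplitudes have bounded absolute sum.

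*Condition numbers near one.* For a fixed LEG kernel, any $\kappa>1$ already gives geometric convergence, in contrast with Proposition 1. Take $U=b$ in Lemma 3. As $t\to1$, the points of $Z_\zeta$ approach distinct boundary points, uniformly in $\zeta$. The inner products of the corresponding normalized exponentials have modulus $h(z,z')^{1/2}$, which tends to zero. So $\kappa(Z_\zeta)\le\kappa$ for some $t<1$. The rate in this argument depends on the kernel.

*Diagonal sequence models.* Diagonal generators are also used in deep learning (Gu et al., 2022; Rochau, 2026), where the object of interest is an impulse response. Let $\phi\in L^2(0,\infty)$ be a scalar impulse response of order $Q$, and let $b$ vanish at the poles of $\hat\phi$. Apply Theorem 1 with $L$ an absolute constant. The functions $\hat\phi\,U/(U-t\zeta)$ have norm at most $2\|\phi\|$, and their average over the $k$-th roots of unity is $\hat\phi/(1-t^kU^{-k})$. Project each onto the causal functions, which leaves only poles in $Z_\zeta$. This places $\phi$ within $\varepsilon\|\phi\|$ of a sum of $CQ\log(1/\varepsilon)$ normalized exponentials, whose coefficient vector has Euclidean norm at most $C\|\phi\|$.

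## 7 Conclusions

Rank and conditioning can be exchanged at a definite rate. In the worst case, each further multiple of the original rank buys a number of correct digits proportional to $\log\kappa$. A bounded condition number therefore costs only a logarithmic factor in rank, whereas an orthonormal eigenbasis costs a power of the accuracy.

The result has three limitations. The constant in Theorem 2 is very large, so Proposition 2 is the construction suited to computation, and we have not tested it numerically. We do not know whether a kernel-independent rate holds for every fixed $\kappa>1$. We also do not know whether the factor $D$ is necessary for vector-valued observations.

## Appendix A. Known results

**(A1) Hyperbolic estimates.** If $z$ and $a$ are at distance $d$, then $|\varphi_a(z)|=\tanh(d/2)$ and
$$
h(z,a)=\operatorname{sech}^2(d/2)=\frac{4\,\Im z\,\Im a}{|z-\bar a|^2}.
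$$
Hence $\log h$ is 1-Lipschitz in each variable, and $h/2\le\min(\Gamma,1)\le Ch$. For $d\ge1/2$, both $\Gamma$ and its hyperbolic gradient are at most $Ch$.

**(A2) Carleson norms.** The following three quantities are comparable up to absolute constants:
$$
[Z],\qquad\sup_{I\text{ dyadic}}\frac1{|I|}\sum_{a\in Z\cap\operatorname{Box}(I)}\Im a,\qquad\max_{z\in Z}\sum_{a\in Z}h(z,a).
$$
For the first two, see Garnett (2007, Chapter VI, Section 3). To bound the second by the third, sum over the maximal sub-boxes whose upper halves meet $Z$.

**(A3) Minimum modulus.** Suppose the zeros of a Blaschke product satisfy $\sum_ah(z,a)\le S$, and let $0<r\le1/4$. Then the product has modulus at least $e^{-C_rS}$ on some circle $|\varphi_z|=s$ with $s\in[r,2r]$. Indeed, with $x=|\varphi_z(a)|$, we have $|\varphi_a|\ge|s-x|/(1-sx)$ on that circle. The negative logarithm of this bound has average at most $C_r(1-x^2)$ over $s\in[r,2r]$.

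**(A4) Bases of exponentials.** Let $\beta$ be a Blaschke product with simple zeros $Z$, and suppose that $|\mathcal D\beta|\ge\delta$ on $Z$. Then
$$
\kappa(Z)\le\min\big(|Z|/\delta,\ C/\delta^2\big).
$$
The first bound holds because the dual basis vectors have norms $1/|\mathcal D\beta(z)|$. The second is the Carleson–Shapiro–Shields theorem (see Nikolski, 1986, Lectures VI–VII).

**(A5) Matrix Fejér–Riesz theorem.** A $D\times D$ matrix polynomial of degree at most $2d$ that is nonnegative definite on $\mathbb R$ equals $H^*H$ there, for some complex $D\times D$ polynomial $H$ of degree at most $d$ (Rosenblum and Rovnyak, 1985, Chapter 6).
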